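# Signal Recovery on Graphs: Minimax Risk on Every Graph and the Exact Gain of Active Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Varma, Singh and Kovačević proved a common minimax lower bound for experimentally designed and active sampling of approximately bandlimited graph signals, and concluded that feedback brings no fundamental gain. We sharpen their theorem in two ways. (1) When the signal-to-noise ratio (SNR) is known, one convex program gives the minimax risk of both strategies on every graph, up to absolute constants, once the sample size exceeds a graph-independent threshold. The earlier bound corresponds to one feasible point of its dual and can be too small by an unbounded factor. (2) When the SNR is unknown, feedback gains a polynomial factor. For spectral decay $\beta$ and fixed $J$, the largest factor by which $m$ active samples outperform $Jm$ designed samples is $\Theta(m^{2\beta/(J+1)})$. It is attained on simple unweighted graphs with two rounds of sampling. Matching the known-SNR risk of $m$ samples at every SNR takes, in the worst case, $\Theta(m\log m)$ designed samples and $\Theta(m\log\log m)$ active samples.

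## I. Introduction

Sensor readings, opinions in a social network and labels in a data set can all be viewed as signals on the nodes of a graph. When each observation is costly, one must decide which nodes to observe, and whether later choices should depend on earlier observations.

For smooth functions, feedback does not improve the rate of convergence [2]. Its limits for sparse vectors are studied in [3], [4]. On graphs, random and greedy designs have been analyzed for bandlimited signals [5], [6]. The work closest to ours is [1]. Its main theorem [1, Theorem 3] gives the same lower bound for designed and active sampling of approximately bandlimited signals, and matching rates are derived for two special types of graphs.

More recently, Pathak, Wainwright and Xiao [7] determined the minimax risk over an ellipsoid, up to a universal constant, for any *given* random design and radius. This covers uniform sampling, which we do not treat separately. Sagnol and Pauwels [8] wrote the continuous relaxation of Bayesian A-optimal design, for a *given* prior, as a group lasso problem. It is classical that feedback does not help under a Gaussian prior at a fixed sample size [9]; see [10] for a survey of related results.

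The approximately bandlimited class is a cone, and the bound in [1] depends on the norm of the signal, which the class does not fix. On cones, feedback is known to be useful for deciding *how many* samples to take [11], [12]. Here the number of samples is fixed, and feedback decides only *where* they go.

**Contributions.** We prove:

- a characterization of the minimax risk at known SNR on every graph (Corollary 1);
- a lower bound for designed sampling at unknown SNR that active sampling beats by a factor of order $m^\beta$ (Theorem 2);
- a matching upper bound on this gain, for every fixed integer ratio of the two budgets (Corollary 2); and
- the order of the sample size that each strategy needs to make up for an unknown SNR (Corollary 3).

**Outline of the paper.** Section II fixes notation and Section III formulates the problem. Section IV states the lower bounds, and Section V gives the recovery strategies. Section VI combines them, and Section VII concludes. The theorems are proved in the Appendix.

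## II. Signal Processing on Graphs

A graph on $N$ nodes is given by a real symmetric shift $A$, such as its adjacency matrix. The graph Fourier basis $V=[v_0,\dots,v_{N-1}]$ is an orthonormal eigenbasis of $A$, ordered by decreasing eigenvalue. The graph Fourier transform of $x\in\mathbb R^N$ is $\hat x=V^Tx$. Rescaling $A$ does not change $V$, so we leave $A$ unnormalized.

We write $e_i$ for the coordinate vectors and $\|\cdot\|$ for the Euclidean and operator norms. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$, and
$$\|B\|_{2,1}=\sum_i\|Be_i\|,\qquad \|B\|_{2,\infty}=\max_i\|Be_i\|.$$

## III. Problem Formulation

### A. Graph Signal Model

**Definition 1** ([1]). For $K\ge1$, $\beta\ge1$ and $\mu>0$, the *approximately bandlimited* class $\mathrm{ABL}$ consists of all $x$ with
$$\sum_{k\ge K}(1+k^{2\beta})\hat x_k^2\le\mu\|x\|^2 .$$

Put $w_k=1$ for $k<K$ and $w_k=1+(1+k^{2\beta})/\mu$ for $k\ge K$. Let $W=V\operatorname{diag}(w_k)V^T$. Then
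$$x\in\mathrm{ABL}\iff x^TWx\le2\|x\|^2. \tag{1}$$

### B. Sampling and Recovery Strategies

We observe $y_t=x_{\mathcal M_t}+\epsilon_t$ for $t=1,\dots,m$, with independent Gaussian noise of known variance. By scaling, the variance is one, so $\|x\|^2$ is the SNR. Nodes may be repeated, and $\Psi x=x_{\mathcal M}$ defines the sampling operator.

A *strategy* $\mathcal S$ consists of a sampling rule and an estimator $x^*$. Both may be randomized and may depend on the graph and on $K,\beta,\mu$. In *experimentally designed* sampling, $\mathcal M$ is drawn before any observation. In *active* sampling, $\mathcal M_t$ may depend on the earlier observations.

**Definition 2.** The loss and the risk at level $r>0$ are
$$\ell=\min\Big\{1,\frac{\|x^*-x\|^2}{\|x\|^2}\Big\},\qquad R(\mathcal S,r)=\sup_{x\in\mathrm{ABL},\ \|x\|\ge r}\mathbb E\,\ell .$$
The infima of $R(\mathcal S,r)$ over designed and over active strategies with $m$ samples are $R_{\rm e}(m,r)$ and $R_{\rm a}(m,r)$.

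In these infima the strategy may depend on $r$; this is the case of *known SNR*. With *unknown SNR*, one strategy is judged at all $r$.

The loss is the relative error of [1], capped at the error of the zero estimator. The cap makes lower bounds stronger. The upper bounds in Theorems 2 and 4 hold without it, while Theorem 5 uses it.

Let $\mathcal E_r=\{g:g^TWg\le r^2\}$. If $g\in\mathcal E_r$, then $x=2rv_0+g$ lies in $\mathrm{ABL}$ and $r\le\|x\|\le3r$. Let $g^*$ be the projection of $x^*-2rv_0$ onto the Euclidean ball of radius $r$. Since $\|g^*-g\|\le\min\{\|x^*-x\|,2r\}$,
$$\ell\ \ge\ \|g^*-g\|^2/(9r^2). \tag{2}$$

## IV. Fundamental Limits of Sampling Strategies

For $\delta>0$, define
$$\Phi(\delta)=\min_{B\in\mathbb R^{N\times N}}\Big\{\|(I-B)W^{-1/2}\|+\delta\|B\|_{2,1}\Big\}. \tag{3}$$
This is the infimal convolution of two norms, evaluated at $I$. The dual of such a norm is the maximum of the two dual norms, so
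$$\Phi(\delta)=\max\big\{\operatorname{tr}Z:\ \|ZW^{1/2}\|_*\le1,\ \|Z\|_{2,\infty}\le\delta\big\}. \tag{4}$$
The penalty in (3) is the one that arises in Bayesian design in [8].

**Theorem 1.** *For every graph and all $m$ and $r$, with $\delta=1/(r\sqrt m)$,*
$$R_{\rm e}(m,r)\ge R_{\rm a}(m,r)\ge\Phi(\delta)^2/100 .$$

To compare this with [1], let $\rho_\kappa$ be the largest row norm of $[v_\kappa,\dots,v_{2\kappa-1}]$. Taking $Z$ to be a multiple of the projector onto these columns gives
$$\Phi(\delta)^2\ge\min\{1/w_{2\kappa-1},\ \kappa^2\delta^2/\rho_\kappa^2\}. \tag{5}$$
The bound for designed and active sampling in [1, Theorem 3] is the maximum over $\kappa\ge K$ of
$$c_1\mu\kappa^{-2\beta}\big(1-c\mu\rho_\kappa^2\delta^{-2}\kappa^{-2\beta-2}\big).$$
For fixed $\beta$ and $\mu$, this expression is at most a constant times the right side of (5). Theorem 1 therefore contains that bound.

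With unknown SNR, designed sampling obeys a lower bound that active sampling does not.

**Theorem 2.** *Fix $K,\beta,\mu$ and $\eta\in(0,1/2]$. There are $c,C,m_0>0$, depending only on these, with the following property. For all $m\ge m_0$ and every integer $2\le L\le\frac12\log_2m$, there are a simple unweighted graph with $2m\le N\le m^{CL}$ and levels $r_1<\dots<r_L$ such that:*

1. *one active strategy $\mathcal S$, with $m$ samples in two rounds, satisfies*
$$R(\mathcal S,r_j)\le C\,m^{-2\beta j/L}\quad\text{for all } j;$$
2. *every designed strategy $\mathcal S'$ with at most $(1-\eta)Lm$ samples satisfies*
$$R(\mathcal S',r_j)\ge c\,m^{-2\beta(j-1)/L}\quad\text{for some } j.$$

In these graphs, at level $r_j$, one Fourier coefficient can be learned only by sampling every node of a certain set of nearly $m$ nodes. The sets for different levels are disjoint. A constant number of pilot samples tells an active strategy which set to visit, whereas a design has to guess.

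Active sampling also pays for an unknown SNR, but much less.

**Theorem 3.** *Fix $K,\beta,\mu$. There is a sequence $\gamma_m\to\infty$ such that, for all large $m$, some graph with real, possibly signed, weights and $N\ge2m$ has the following property. Every active strategy $\mathcal S$ with at most $\frac1{100}m\log_2\log_2m$ samples satisfies $R(\mathcal S,r)\ge\gamma_mR_{\rm a}(m,r)$ for some $r$.*

Theorems 1–3 are proved in Appendices A–C.

## V. Recovery Strategies

### A. Algorithms

Fix $m$. For a sampling set $\mathcal M$ of size $m$, a matrix $H\in\mathbb R^{N\times m}$ and $\Omega\succeq0$, let
$$Q_r=\operatorname{tr}\big[(H\Psi-I)\Omega(H\Psi-I)^T\big]+\|H\|_F^2/r^2,$$
$$F(r)=\max_{\operatorname{tr}W\Omega\le1}\ \min_{\mathcal M,H}\ Q_r .$$
Here $r^2\min_HQ_r$ is the trace of the posterior covariance under the prior $\mathcal N(0,r^2\Omega)$. Thus $F$ is a version of the functional of [7] in which the design is optimized.

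Since $H=0$ gives $Q_r\le1$, we may restrict the minimum to the compact set $\|H\|_F\le r$. The payoff is continuous, and affine in $\Omega$. By the minimax theorem, there is a distribution of $(\mathcal M,H)$ with $\mathbb EQ_r\le F(r)$ for every feasible $\Omega$.

**Algorithm 1** (known level $r$). Draw $(\mathcal M,H)$ from this distribution and return $x^*=Hy$.

Taking $\Omega=xx^T/(x^TWx)$ bounds the bias, and taking $\Omega=0$ bounds the noise. By (1),
$$\mathbb E\|x^*-x\|^2\le F(r)\,(2\|x\|^2+r^2)\qquad\text{for all }x\in\mathrm{ABL}. \tag{6}$$

The next lemma collects consequences of the standard Gaussian-prior method [7], [9]. Appendix D gives a proof.

**Lemma 1.**

1. *$F$ is nonincreasing and $r^2F(r)$ is nondecreasing, so $F$ is continuous. Also $F(0+)=1$.*
2. *If $N\ge2m$, then $F\ge1/D$, where $D=4w_{2m-1}$.*
3. *$R_{\rm a}(m,r)\ge F(r)/10368$.*

Now let $N\ge2m$, and take thresholds $1=t_0>t_1>\dots>t_{J+1}$ with $t_{J+1}\le1/D$. Set $r_0=0$. For each $1\le j\le J$ with $t_j>\inf F$, choose $r_j$ with $F(r_j)=t_j$, and discard the other indices. If $j$ is the largest retained index with $r_j\le u$, then
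$$F(u)\ge t_{j+1}. \tag{7}$$

**Algorithm 2** (designed, unknown SNR). Given $J\ge1$, let $t_j=\Delta^{-j}$ with $\Delta=\max\{2,D^{1/(J+1)}\}$. Run Algorithm 1 at each $r_j$, $j\ge1$, to obtain $x_j^*$, and put $x_0^*=0$. Return $x_j^*$ for the largest $j$ with $\|x_j^*\|\ge r_j/2$.

**Algorithm 3** (active, unknown SNR). Let $J=\lceil\log_2\log_2D\rceil$ and $t_j=2^{-2^{j-1}}$ for $j\ge1$.

1. At each $r_j$, $j\ge1$, run Algorithm 1 three times independently. Let $U_j$ be the median of the norms of the three outputs.
2. Let $U=U_j$ for the largest $j$ with $U_j\ge r_j/2$. If there is no such $j$, return $0$.
3. Run Algorithm 1 afresh at the level $\hat r\in(U/2,U]$ that is a power of two, and return its output.

The selection rule is in the spirit of Lepski's method [13]. Using a pilot sample to bound a norm on a cone is familiar from [11], [12].

### B. Statistical Analysis

**Theorem 4.** *If $m\ge4K+8(\mu r^2)^{1/(2\beta+1)}$, then on every graph Algorithm 1 satisfies $R(\mathcal S,r)\le96\,\Phi(\delta)^2$, where $\delta=1/(r\sqrt m)$.*

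Some condition on $m$ is needed. As $r\to\infty$, $\Phi$ tends to zero, while Lemma 1 keeps the risk away from zero when $N\ge 2m$.

**Theorem 5.** *There is an absolute constant $C$ such that, on every graph with $N\ge2m$ and for all $r>0$ simultaneously:*

1. *Algorithm 2 uses at most $Jm$ samples, and $R(\mathcal S,r)\le C\,D^{1/(J+1)}R_{\rm a}(m,r)$;*
2. *Algorithm 3 uses at most $(3\lceil\log_2\log_2D\rceil+1)m$ samples in two rounds, and $R(\mathcal S,r)\le C\,R_{\rm a}(m,r)$.*

The proofs are in Appendices E and F.

### C. Relation to Sampling Scores

We make no claim about the running time of Algorithm 1, but (3) also yields an explicit strategy. Given a minimizer $B\ne0$, sample independently with scores $\pi_i=\|Be_i\|/\|B\|_{2,1}$, and return
$$x^*=\frac1m\sum_t y_t\,Be_{\mathcal M_t}/\pi_{\mathcal M_t}.$$
Its mean is $Bx$, and its total variance is at most $(1+\|x\|_\infty^2)\|B\|_{2,1}^2/m$. For $x\in\mathrm{ABL}$ with $\|x\|\ge r$, its relative mean square error is thus at most $(2+\|x\|_\infty^2)\Phi(\delta)^2$.

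The sampled projection of [1], with square-root leverage scores, is the same estimator with $B$ restricted to be a low-pass projector.

## VI. Optimal Rates of Convergence

### A. Known SNR

Theorems 1 and 4 give the following.

**Corollary 1.** *On every graph, if $m\ge4K+8(\mu r^2)^{1/(2\beta+1)}$ and $\delta=1/(r\sqrt m)$, then*
$$\Phi(\delta)^2/100\ \le\ R_{\rm a}(m,r)\ \le\ R_{\rm e}(m,r)\ \le\ 96\,\Phi(\delta)^2 .$$

Both sides can improve on [1] by unbounded factors. Fix $K,\beta,\mu$, let $\delta$ be small, and put $n=\lceil\delta^{-1/(\beta+1)}\rceil$.

*Stars.* Take $n$ disjoint stars of distinct sizes, each with at least $d$ leaves. For $k<n$, the vector $v_k$ lives on one star. The hub $i_k$ of that star satisfies $\sqrt2e_{i_k}=v_k+v_k'$, where $v_k'$ is a unit eigenvector with negative eigenvalue.

The choice $B=\sqrt2\sum_{k<n}v_ke_{i_k}^T$ gives $\Phi\le2w_n^{-1/2}+\sqrt2n\delta$. Together with (5), this yields $\Phi^2\asymp\delta^{2\beta/(\beta+1)}$, whatever $d$ is. For the sampled projection with any scores, noise alone contributes at least $\delta^2\|v_0\|_1^2\ge\delta^2d/2$ to the relative mean square error at $\|x\|=r$.

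*Stars and a clique.* Add a disjoint clique with at least $\delta^{-2}$ nodes, large enough to carry the top eigenvalue. Then $Z=v_0v_0^T$ is feasible in (4), so $\Phi=1$. However, $\rho_\kappa^2\ge1/2$ for $1\le\kappa\le n$, so the lower bound of [1] remains $O(\delta^{2\beta/(\beta+1)})$.

### B. Unknown SNR

Fix $K,\beta,\mu$, so that $D\asymp m^{2\beta}$. Define the largest gain of active sampling as
$$G_J(m)=\sup_{\text{graphs},\ N\ge2m}\ \sup_{\mathcal S}\ \inf_{\mathcal S'}\ \sup_{r>0}\ \frac{R(\mathcal S',r)}{R(\mathcal S,r)} ,$$
where $\mathcal S$ is active with $m$ samples and $\mathcal S'$ is designed with $Jm$ samples.

**Corollary 2.** *For every fixed integer $J\ge1$, $G_J(m)\asymp m^{2\beta/(J+1)}$ as $m\to\infty$. In particular, the largest gain at equal budgets is of order $m^\beta$.*

*Proof.* The upper bound is Theorem 5(1). For the lower bound, use Theorem 2 with $L=J+1$ and $\eta=1/(J+1)$. ∎

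**Corollary 3.** *Fix any sufficiently large constant $C_0$. Consider the least budget with which, on every graph with $N\ge2m$, some strategy satisfies $R(\mathcal S,r)\le C_0R_{\rm a}(m,r)$ for all $r$. This budget is $\Theta(m\log m)$ for designed sampling and $\Theta(m\log\log m)$ for active sampling.*

*Proof.* The upper bounds follow from Theorem 5, with $J=\lceil\log_2D\rceil$ in part 1. The active lower bound is Theorem 3. For the designed lower bound, use Theorem 2 with $\eta=1/2$ and $L=\lfloor c'\log_2m\rfloor$. A design with $Lm/2$ samples then loses a factor of at least $(c/C)2^{2\beta/c'}$, which exceeds $C_0$ for small $c'$. ∎

## VII. Conclusions

Whether feedback helps depends on whether the SNR is known. If it is known, the conclusion of [1] holds on every graph, and above the sample threshold the common risk is given by (3). If it is unknown, feedback can reduce the risk by a factor of order $m^\beta$, and by no more.

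The unknown-SNR results are worst-case statements, and the extremal graphs are built for the purpose. We leave open the size of the gain on standard random graph models.

## Appendix

### A. Proof of Theorem 1

We apply the van Trees argument [14] to a prior built from a maximizer $Z$ of (4). Take a singular value decomposition $ZW^{1/2}=\sum_jd_jp_jq_j^T$ and put $h_j=W^{-1/2}q_j$. Then
$$\sum_jd_j\le1,\qquad \operatorname{tr}Z=\sum_jd_j\langle p_j,h_j\rangle,\qquad \sum_jd_j^2h_j(i)^2=\|Ze_i\|^2\le\delta^2 .$$

Let $\theta_j$ be independent with density $\cos^2(\pi\theta/2)$ on $[-1,1]$, whose Fisher information is $\pi^2$. Put $g=r\sum_j\sqrt{d_j}\,\theta_jh_j$, which lies in $\mathcal E_r$, and $x=2rv_0+g$.

Condition on the random seed of the strategy, so that $\mathcal M_t$ is a function of $y_1,\dots,y_{t-1}$. Let $s_j$ be the derivative in $\theta_j$ of the log joint density of $(\theta,y)$. It equals the prior score plus $r\sqrt{d_j}\sum_t\epsilon_th_j(\mathcal M_t)$. Given $\theta$, the terms of this sum are martingale differences. Hence
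$$\sum_jd_j\,\mathbb Es_j^2=\pi^2\sum_jd_j+r^2\sum_t\mathbb E\|Ze_{\mathcal M_t}\|^2\le\pi^2+1 .$$

The estimator $g^*$ is bounded and the prior density vanishes at $\pm1$. Integration by parts in $\theta_j$ therefore gives
$$\mathbb E[\langle p_j,g^*-g\rangle s_j]=r\sqrt{d_j}\langle p_j,h_j\rangle .$$
Multiply by $\sqrt{d_j}$ and sum over $j$. As the $p_j$ are orthonormal, the Cauchy–Schwarz inequality yields
$$r^2(\operatorname{tr}Z)^2\le(\pi^2+1)\,\mathbb E\|g^*-g\|^2 .$$
The claim follows from (2) and $9(\pi^2+1)<100$. ∎

### B. Proof of Theorem 2

Throughout, $m$ is large, and constants depend only on $K,\beta,\mu,\eta$.

**The graph.** Fix an integer $K_0\ge K$ with $\mu K_0^{-2\beta}\le1/4$. Put
$$n=\lceil(1-\eta/2)m\rceil,\qquad q=\lfloor\eta m/4\rfloor,\qquad P=\lceil m^{2\beta+1}\rceil,$$
$$k_j=\big\lfloor K_0(q/K_0)^{(j-1)/L}\big\rfloor,\qquad 1\le j\le L+1 .$$
Then $n+q\le m$ and $k_j\asymp m^{(j-1)/L}$. Since $q/K_0\ge\sqrt m\ge2^L$, we have $K_0=k_1<\dots<k_{L+1}=q$.

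For $0\le k<q$, let $(n_k,p_k)=(n,P^{2j})$ if $k=k_j$, and $(n_k,p_k)=(1,P)$ otherwise. Define
$$h_k=n_kp_k,\qquad h=\sum_kh_k,\qquad \Lambda=\lceil10^4n^2h^2w_h\rceil,$$
$$d_k=\Lambda-k-h_k,\qquad r_j^2=\Lambda P^{2j-1}.$$

The graph has $q$ components. Component $k$ consists of an independent set $S_k$ of $n_k$ nodes, a disjoint union $T_k$ of $p_k$ cliques of size $d_k+1$, and all edges between $S_k$ and $T_k$. We have
$$d_k\ge\Lambda/2\ge h^2,\qquad p_k\Lambda/2\le|T_k|\le p_k\Lambda,\qquad 2\Lambda\le N\le m^{CL}.$$

**The spectrum.** Let $s_k,t_k$ be the unit-norm indicators of $S_k,T_k$. On their span, $A$ acts as
$$\begin{pmatrix}0&\sqrt{h_k(d_k+1)}\\ \sqrt{h_k(d_k+1)}&d_k\end{pmatrix}.$$
Its eigenvalues are $\lambda_k=d_k+\nu_k$ and $-\nu_k$, where $\nu_k>0$ solves $\nu_k(\nu_k+d_k)=h_k(d_k+1)$. Since $d_k\ge h_k^2$, we get $\nu_k\in(h_k-1,h_k]$. Thus $\lambda_k\in(\Lambda-k-1,\Lambda-k]$.

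The corresponding eigenvectors are $a_ks_k+b_kt_k$ and $v_k'=b_ks_k-a_kt_k$, where $a_k,b_k>0$ and
$$a_k^2=\frac{\nu_k}{\lambda_k+\nu_k}\in\Big[\frac1\Lambda,\frac{2h}\Lambda\Big],\qquad b_k^2=1-a_k^2\ge\frac12 .$$
The other eigenvalues of the component are $d_k<\Lambda-q$, $0$ and $-1$, with multiplicities $p_k-1$, $n_k-1$ and $p_kd_k$. The eigenvalue $0$ belongs to the zero-sum vectors on $S_k$.

Consequently, for every choice of Fourier basis:

- $v_k=a_ks_k+b_kt_k$ for $k<q$, up to sign;
- at most $h$ eigenvalues are nonnegative, so $z^TWz\le w_h\|z\|^2$ for every zero-sum vector $z$ on $S_k$;
- the $v_k'$ span the last $q$ frequencies, so $\sum_k\langle x,v_k'\rangle^2\le\mu\Lambda^{-2}\|x\|^2$ for $x\in\mathrm{ABL}$.

**Proof of part 1.** There are two ways to estimate $\hat x_k$.

The *$S$-estimate* samples each node of $S_k$ once and divides the sum by $a_k\sqrt{n_k}$. Since $s_k=a_kv_k+b_kv_k'$, its mean square error is at most $\Lambda(\langle x,v_k'\rangle^2+1)$.

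The *$T$-estimate* samples one uniformly random node of $T_k$ and multiplies the result by $\sqrt{|T_k|}/b_k$. Its mean square error is at most $2\|x^{\rm tail}|_{T_k}\|^2+2\Lambda p_k$, where $x^{\rm tail}=\sum_{i\ge q}\hat x_iv_i$.

In the first round, form the $S$-estimates for $k<K_0$, and let $U$ be the norm of the resulting vector. Let $\hat\jmath$ be the largest index with $r_{\hat\jmath}\le2U$, or $1$ if there is none.

In the second round, estimate the coefficients with $K_0\le k<k_{\hat\jmath+1}$. Use $T$-estimates for $k_1,\dots,k_{\hat\jmath-1}$ and $S$-estimates for the rest. Set all higher coefficients to zero. The two rounds use at most $n+q\le m$ samples.

Let $x\in\mathrm{ABL}$ with $u=\|x\|\ge r_j$. The first round has mean square error at most $\mu u^2/\Lambda+K_0\Lambda\le Cu^2/P$. The first $K_0$ coefficients have norm between $\sqrt3u/2$ and $u$. Therefore
$$\mathbb P(\hat\jmath<j)\le\mathbb P(U<u/2)\le C/P,\qquad \mathbb Er_{\hat\jmath}^2\le r_1^2+4\mathbb EU^2\le Cu^2 .$$
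Given $\hat\jmath=i$, the mean square error in the remaining frequencies is at most
$$\mu u^2\big(k_{i+1}^{-2\beta}+2q^{-2\beta}+\Lambda^{-1}\big)+q\Lambda+4\Lambda P^{2i-2}\le C\big(m^{-2\beta i/L}u^2+m^{-2\beta}r_i^2\big).$$
Averaging over $\hat\jmath$ gives $\mathbb E\|x^*-x\|^2\le Cm^{-2\beta j/L}u^2$.

**Proof of part 2.** A design with $M\le(1-\eta)Lm$ samples covers at most $M/n\le(1-\eta/2)L$ of the sets $S_{k_j}$ completely. So, for some $j$, it misses a node of $S_{k_j}$ with probability at least $\eta/2$. Fix this $j$, and write $k=k_j$ and $r=r_j$.

Independently of the design, draw
$$x=2rv_0+\xi\gamma v_k+z,\qquad\gamma^2=r^2/(2w_k).$$
Here $\xi$ is a uniform sign, and $z$ is an independent centered isotropic Gaussian on the zero-sum vectors of $S_k$, with variance $\tau^2=r^2/(20nw_h)$ in each direction. By Markov's inequality, $\xi\gamma v_k+z\in\mathcal E_r$ with probability at least $0.9$.

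Condition on a design that misses $i_0\in S_k$. The vector $\tilde s=s_k-\sqrt n\,e_{i_0}$ has zero sum and squared norm $n-1$. It agrees with $s_k$ at every sampled node. The data therefore depend on $\xi$ only through $z+\xi\gamma a_k\tilde s$ and the samples from $T_k$. The Kullback–Leibler divergence between the two signs is at most
$$\frac{2\gamma^2a_k^2n}{\tau^2}+\frac{2\gamma^2M}{|T_k|}\le\frac{40n^2w_hh}{\Lambda}+\frac{2M}P\le\frac1{50}.$$

By Pinsker's inequality, the sign of $\langle x^*,v_k\rangle$ differs from $\xi$ with probability at least $0.45$. In that case $\|x^*-x\|\ge\gamma$. So, with conditional probability at least $0.35$, we have $x\in\mathrm{ABL}$, $\|x\|\ge r$ and $\ell\ge1/(18w_k)$. It follows that
$$R(\mathcal S',r_j)\ge\frac\eta2\cdot\frac{0.35}{18w_{k_j}}\ge c\,m^{-2\beta(j-1)/L}.\qquad∎$$

### C. Proof of Theorem 3

**The graph.** Put
$$n=\lfloor m/2\rfloor,\qquad G=m^2,\qquad L=\lfloor\tfrac13\log_2\log_2m\rfloor,\qquad p_j=2^{-2^{L+j}}\quad(1\le j\le L).$$
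Then $\sum_jp_j\to0$ as $m\to\infty$, and $p_j^2\ge1/m$ for large $m$.

The nodes consist of $n$ plain nodes, a set $T$, and $L$ layers, each made of $G$ groups of $n$ nodes. Let $t$ and $s_j$ be the unit-norm indicators of $T$ and of layer $j$. A *contrast* of layer $j$ is a zero-sum vector on that layer which is constant on each group. For a large integer $P$, set
$$I_j=P^{2L+j},\qquad a_j^2=\frac1{p_jw_{I_j}},\qquad r_j^2=\frac{G}{a_j^2p_j},\qquad\tau=P^{\beta L}.$$

Choose a shift with distinct eigenvalues and the following ordered orthonormal eigenbasis:

- $v_0=bt+\sum_ja_js_j$, where $b^2=1-\sum_ja_j^2$;
- $v_1,\dots,v_n$ are the coordinate vectors of the plain nodes;
- next, at indices below $m^4$, come bases of the zero-sum vectors on each group;
- a basis of the contrasts of layer $j$ sits at indices in $[I_j,2I_j]$;
- the last $L$ vectors span the orthogonal complement of $v_0$ in $\operatorname{span}(t,s_1,\dots,s_L)$;
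- zero-sum vectors on $T$ fill the remaining indices.

Below, $m$ is large and fixed, and $o(\cdot)$ refers to taking $P$ large and then $|T|$ large given $P$. Since $r_j\asymp1/a_j\asymp P^{\beta(2L+j)}$,
$$\tau=o(r_1),\qquad r_ja_i=o(\tau)\ \text{ for all }i,j,\qquad r_ja_i=o(1)\ \text{ for }i>j. \tag{8}$$

**Known SNR.** Sample the plain nodes and all nodes of one uniformly random group of layer $j$. Let $Y$ be $\sqrt{G/n}$ times the sum of the samples from that group.

For $x\in\mathrm{ABL}$, the mean of $Y$ is $\langle x,s_j\rangle$, which differs from $a_j\hat x_0$ by at most $\|x\|\sqrt{2/w_{N-L}}$. Its variance is $G$ plus the energy of $x$ in the contrasts of layer $j$, and hence at most $G+2\|x\|^2/w_{I_j}$.

Estimate $\hat x_0$ by $Y/a_j$, estimate $\hat x_1,\dots,\hat x_n$ by the plain samples, and set the other coefficients to zero. This gives
$$R_{\rm a}(m,r_j)\le3p_j+2/w_{n+1}+o(1)\le5p_j. \tag{9}$$

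**The priors.** Let $z$ be a centered isotropic Gaussian on the span of the zero-sum vectors of all groups, with variance $\tau^2$ in each direction.

For a given $j$, declare each group of each layer $i<j$ *blank*, independently with probability $p_i^2$. No other group is blank. Let $f_i$ be the blank fraction of layer $i$. Let $\tilde s_i$ vanish on the blank groups and equal $s_i/(1-f_i)$ on the other groups. With a uniform sign $\xi$, prior $j$ is the law of
$$x=\xi r_j\Big(bt+\sum_ia_i\tilde s_i\Big)+z .$$

By Chebyshev's inequality, $f_i\le2p_i^2$ for all $i$, except with probability at most $L/m$. In that case, $\tilde s_i-s_i$ is a contrast of squared norm $f_i/(1-f_i)\le4p_i^2$. Then $g=x-\xi r_jv_0$ is orthogonal to $v_0$, and $w_{2I_i}\le4^\beta w_{I_i}$ gives
$$g^TWg\le4^{\beta+1}r_j^2\sum_ip_i+w_{m^4}\|z\|^2 .$$
By (8), $g^TWg\le r_j^2$ with probability at least $1-L/m-o(1)$. On this event, $x\in\mathrm{ABL}$ and $r_j^2\le\|x\|^2\le2r_j^2$. If, in addition, the sign of $\langle x^*,v_0\rangle$ differs from $\xi$, then $\ell\ge1/2$.

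**Comparison with the null signal $x=z$.** Call a group *complete* if all its nodes are sampled. Fix $j$, $\xi$ and the blank groups. Call a sequence of nodes *blind* if every complete group in layers $1,\dots,j$ is blank.

For a fixed blind sequence, the laws of the observations under prior $j$ and under the null are $o(1)$ apart in total variation. To see this, note that on $T$ and on layers $i>j$ the means differ by $o(1)$. On blank groups and plain nodes they agree. Every other group has an unsampled node. As in Appendix B, the shift on such a group agrees at the sampled nodes with a zero-sum vector, and this vector has norm $o(\tau)$ by (8).

All these signals are constant on $T$, so we may treat $T$ as a single node. The number of node sequences then depends only on $m$. Given its seed, an active strategy partitions the possible observation vectors according to the sequence they produce. On each part, the observations have the density of that fixed design. Summing over the parts, every event on which the realized sequence is blind has the same probability under both laws, up to $o(1)$.

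Let $q_i$ be the number of complete groups in layer $i$ under the null. Under the null, the run of the strategy is independent of $\xi$ and of the blank groups. The probability of a sign error under prior $j$ is therefore at least
$$\frac12\,\mathbb E\Big[\mathbf 1\{q_j=0\}\prod_{i<j}p_i^{2q_i}\Big]-o(1).$$

For large $m$, the budget is at most $Ln/16$, so $\sum_iq_i\le L/16$. Put $X_j=\sum_{i\le j}2^{i-j}q_i$. Then $\sum_jX_j\le L/8$, so some $j$ has $\mathbb EX_j\le1/8$. For this $j$, we have $X_j\le1/4$ with probability at least $1/2$. On that event, $q_j=0$ and
$$\prod_{i<j}p_i^{2q_i}=p_j^{2X_j}\ge\sqrt{p_j}.$$
Since $\sqrt{p_j}\ge m^{-1/4}$,
$$R(\mathcal S,r_j)\ge\tfrac12\big(\sqrt{p_j}/4-L/m-o(1)\big)\ge\sqrt{p_j}/10 .$$
None of the $o(1)$ bounds depends on the strategy. By (9), we may take $\gamma_m=p_1^{-1/2}/50$. ∎

### D. Proof of Lemma 1

(1) Both monotonicity properties hold for $Q_r$ and pass to $F$. The choices $H=0$ and $\Omega=v_0v_0^T$ give $1\ge F(r)\ge1/(1+mr^2)$.

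(2) Let $\Pi$ project onto the first $2m$ frequencies, and take $\Omega=\Pi/(2mw_{2m-1})$. The matrix $H\Psi\Pi$ has rank at most $m$, so $\|H\Psi\Pi-\Pi\|_F^2\ge m$. Thus $F\ge1/(2w_{2m-1})$.

(3) Let $\Omega$ attain $F(r)$. Draw $g\sim\mathcal N(0,r^2\Omega/24)$ and put $x=2rv_0+g$. By Markov's inequality, $\mathbb P(g\notin\mathcal E_r)\le1/24$.

Given the seed and the data of an active strategy, $g$ is Gaussian, with the posterior covariance of the realized sampling set. The trace of this covariance is at least $r^2F(r)/24$. Conditionally, $X=\|g^*-g\|^2$ is a sum of squares of Gaussian variables, so
$$\mathbb EX\ge r^2F(r)/24,\qquad \mathbb EX^2\le3(\mathbb EX)^2 .$$
By the Paley–Zygmund inequality, $X\ge r^2F(r)/48$ with probability at least $1/12$. By (2), with probability at least $1/24$ we have both $g\in\mathcal E_r$ and $\ell\ge F(r)/432$. ∎

### E. Proof of Theorem 4

By (6), it suffices to prove $F(r)\le32\Phi(\delta)^2$. Fix a prior covariance $\Sigma_0$ with $\operatorname{tr}W\Sigma_0\le r^2$. We choose at most $m$ samples that bring the trace of the posterior covariance down to $32r^2\Phi(\delta)^2$.

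Sampling node $i$ changes the current covariance $\Sigma$ to
$$\Sigma-\Sigma e_ie_i^T\Sigma/(1+\Sigma_{ii}). \tag{10}$$

**First stage.** We use a maximal-volume choice, in the spirit of [15], to bound all the $\Sigma_{ii}$. Let $\zeta=(\mu r^2)^{1/(2\beta+1)}$ and $\kappa=\max\{K,\lceil\zeta\rceil\}\le K+\zeta$.

The compression of $\Sigma_0$ to the frequencies $k\ge\kappa$ has trace at most $\mu r^2\kappa^{-2\beta}\le\zeta$. By interlacing, $\Sigma_0$ and each of its principal submatrices have at most $K+2\zeta\le m/4$ eigenvalues above $1$.

Choose a set $S$ of nodes, possibly empty, that maximizes $4^{-|S|}\det(I+(\Sigma_0)_{SS})$. Deleting a node does not increase this quantity, so each diagonal entry of $(I+(\Sigma_0)_{SS})^{-1}$ is at most $1/4$. Hence
$$\tfrac12\big(|S|-m/4\big)\le\operatorname{tr}\big(I+(\Sigma_0)_{SS}\big)^{-1}\le|S|/4,$$
which gives $|S|\le m/2$.

Sample each node of $S$ once. Adding a node $i\notin S$ would multiply the determinant by $1+\Sigma_{ii}$, so $\Sigma_{ii}\le3$. For $i\in S$, (10) gives $\Sigma_{ii}\le1$. These bounds persist under further sampling.

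**Second stage.** Let $B$ minimize (3), and put $b=\|(I-B)W^{-1/2}\|$ and $\Gamma=\|B\|_{2,1}$. Write $f=\operatorname{tr}\Sigma$. Since $\Sigma\preceq\Sigma_0$,
$$\|W^{1/2}\Sigma\|_*\le\|W^{1/2}\Sigma^{1/2}\|_F\,\|\Sigma^{1/2}\|_F\le r\sqrt f .$$
Consequently,
$$f=\operatorname{tr}(I-B)\Sigma+\operatorname{tr}B\Sigma\le br\sqrt f+\Gamma\max_i\|\Sigma e_i\| .$$

While $f>4b^2r^2$, we thus have $\Gamma>0$, and some node satisfies $\|\Sigma e_i\|\ge f/(2\Gamma)$. By (10), sampling this node lowers $f$ by at least $f^2/(16\Gamma^2)$. It therefore raises $1/f$ by at least $1/(16\Gamma^2)$.

At least $m/2$ samples remain after the first stage, so we end with
$$f\le\max\{4b^2r^2,\ 32\Gamma^2/m\}\le32r^2\Phi(\delta)^2 .\qquad∎$$

### F. Proof of Theorem 5

Fix $x\in\mathrm{ABL}$ with $u=\|x\|\ge r$, and let $j$ be as in (7). By Lemma 1, $F(u)\le F(r)\le10368\,R_{\rm a}(m,r)$. It therefore suffices to bound $\mathbb E\ell$ in terms of $F(u)$.

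Let $E_i$ be the norm of the error of one run at level $r_i$. By (6),
$$\mathbb EE_i^2\le3t_i\max\{u,r_i\}^2 . \tag{11}$$
This also holds for $i=0$.

(1) Suppose that Algorithm 2 selects index $i$.

- If $i=j$, then $\ell\le E_j^2/u^2$.
- If $i<j$, then $\|x_j^*\|<u/2$, so $\ell\le1\le4E_j^2/u^2$.
- If $i>j$ and $u\ge r_i/4$, then $\ell\le16E_i^2/r_i^2$.
- If $i>j$ and $u<r_i/4$, then $E_i\ge r_i/4$, so again $\ell\le16E_i^2/r_i^2$.

By (11) and (7),
$$\mathbb E\ell\le12t_j+48\sum_{i>j}t_i\le60t_j\le120\,D^{1/(J+1)}F(u).$$

(2) If $j=0$, then $\ell\le1\le2F(u)$. Let $j\ge1$. By (11), one run has $E_i>\max\{u,r_i\}/4$ with probability at most $48t_i$. For the median of three runs,
$$\mathbb P\big(|U_i-u|>\max\{u,r_i\}/4\big)\le3(48t_i)^2=6912\,t_{i+1}.$$
Outside an event of probability at most $13824\,t_{j+1}\le13824\,F(u)$, none of these deviations occurs for $i\ge j$.

In that case $U_j\ge3u/4\ge r_j/2$, so the selected index $i$ is at least $j$. If $i=j$, then $|U-u|\le u/4$. If $i>j$, then $|U-u|\le r_i/4\le U/2$. Either way, $u/3\le\hat r\le2u$, and Lemma 1(1) gives $F(\hat r)\le9F(u)$.

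By (6), the final run has conditional expected loss at most $54F(u)$. Altogether, $\mathbb E\ell\le13878\,F(u)$. ∎
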